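\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem{question}{Question}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sfe}{{\mathbb S^{n-1}}}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathcal L}

\begin{document}

\title[On the largest concavity power of a convex set]{On the largest concavity power of a convex set, and a reverse form of Ehrhard's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Livshyts conjectured that round cylinders minimize the Gaussian concavity power among symmetric convex sets of a given measure. We ask how large the concavity power can be. For every log-concave probability measure $\mu$ with a smooth positive density, and every convex set $K$ of measure $a\in(0,1)$, we show that
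$$p(K,\mu)\le \frac1{1-a}.$$
This is sharp in that class of measures. For the Gaussian measure it determines the supremum, over all dimensions and all convex sets of measure $a$, with an error smaller than $1$. We also bound the Gaussian concavity power in terms of the measure and the perimeter, with equality exactly for half-spaces and symmetric strips.

There is a global counterpart: for every $b\in(0,1)$ there is a convex set $L$ of measure $b$ such that
$$1-\mu((1-\lambda)K+\lambda L)\ge(1-a)^{1-\lambda}(1-b)^\lambda,\qquad \lambda\in[0,1].$$
As a consequence we obtain the sharp form of Borell's lemma for even log-concave measures.
\end{abstract}
\maketitle

\section{Introduction}

Let $\gamma$ be the standard Gaussian measure on $\R^n$, let $\Phi$ be the standard normal distribution function, and put $\phi=\Phi'$. Ehrhard's inequality \cite{Ehr} says that $\Phi^{-1}\circ\gamma$ is concave with respect to Minkowski addition of convex sets. In her search for its optimal symmetric version, Livshyts \cite{Liv} attached to each convex set a number, its \emph{concavity power}, which records how concave the measure is at that set.

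We recall the definition in the second-variation form of \cite[Sections 3.1--3.2]{Liv}. Throughout, $d\mu=e^{-V}dx$ is a probability measure with $V:\R^n\to\R$ convex. Whenever concavity powers appear, $V$ is $C^\infty$ and $n\ge2$. Let $\K$ be the class of closed convex sets with non-empty interior, other than $\R^n$. We call $K\in\K$ \emph{smooth} if it is bounded and has $C^\infty$ boundary of positive curvature. For such $K$ and $f\in C^2(\sfe)$, let $M_f(t)$ be the measure of the body with support function $h_K+tf$, for small $|t|$. The concavity coefficient and the concavity power are
$$G_\mu(K)=\inf_{f:\,M_f'(0)\ne0}\ -\frac{M_f''(0)}{M_f'(0)^2},\qquad p(K,\mu)=1+\mu(K)\,G_\mu(K).$$
Thus $p(K,\mu)$ is the best exponent in the infinitesimal Brunn--Minkowski inequality at $K$. If $K$ and $\mu$ are symmetric, it equals the power $p_s(K,\mu)$ of \cite{Liv}, which uses only even $f$; see Section \ref{sec-var}. For non-smooth $K\in\K$ we take the upper limit over smooth sets $K_j$ with $\mu(K_j\triangle K)\to0$. Our statements and proofs are unchanged if one takes the lower limit instead, or approximates symmetric sets only by symmetric ones.

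Work on this quantity has concerned lower bounds. Log-concavity gives $p(K,\mu)\ge0$. Ehrhard's inequality amounts to
\begin{equation}\label{ehr}
G_\gamma(K)\ge\frac{u}{\phi(u)},\qquad u=\Phi^{-1}(\gamma(K));
\end{equation}
see Kolesnikov and Milman \cite{KM2}. For symmetric $K$, Eskenazis and Moschidis \cite{EM} proved $p(K,\gamma)\ge1/n$. Livshyts \cite{Liv} found a lower bound which is attained by the round cylinders $\rho B_2^k\times\R^{n-k}$, and conjectured that these minimize $p(\cdot,\gamma)$ among symmetric convex sets of a given measure. For other log-concave measures see Eskenazis, Giannopoulos and Tziotziou \cite{EGT}, and Armeniakos and Ulivelli \cite{AU}. The opposite extremal problem does not seem to have been raised.

\begin{question}\label{q1}
How large can the concavity power of a convex set of measure $a$ be? Is it bounded independently of the dimension?
\end{question}

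There are reasons to expect growth. The largest Gaussian perimeter of a convex set has order $n^{1/4}$, by Ball \cite{Ball} and Nazarov \cite{Naz}. Also, dilation, which is the optimal perturbation of a round cylinder, gives no dimension-free upper bound even for boxes (Remark \ref{rem-dil}). Nevertheless, a dimension-free bound holds, and it does not depend on the measure either.

\begin{thmx}\label{A}
Let $\mu$ be a log-concave probability measure on $\R^n$ with a smooth positive density. Then for every $K\in\K$,
$$p(K,\mu)\le\frac1{1-\mu(K)}.$$
For every $n\ge2$ and $a\in(0,1)$, equality holds for some even measure of this kind and a symmetric strip of measure $a$.
\end{thmx}

Let $\overline p(a)$ be the supremum of $p(K,\gamma)$ over all dimensions and all $K\in\K$ with $\gamma(K)=a$.

\begin{cor}\label{cor-gauss}
For every $a\in(0,1)$,
\begin{equation}\label{two-sided}
\max\Big\{1,\frac1{\log(1/a)}\Big\}\le\overline p(a)\le\frac1{1-a},
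\end{equation}
and the same holds for the supremum over symmetric sets. Moreover, every $K\in\K$ with $\gamma(K)=a\ge\frac12$ satisfies
\begin{equation}\label{pinch}
1-\frac{a}{1+\Phi^{-1}(a)^2}\le(1-a)\,p(K,\gamma)\le1.
\end{equation}
\end{cor}

The bounds in (\ref{two-sided}) differ by less than $1$, and their ratio tends to $1$ at both ends of $(0,1)$. We do not determine $\overline p(a)$ exactly. By (\ref{pinch}), as $a\to1$ \emph{all} convex sets of measure $a$ have the same concavity power to leading order, uniformly in the dimension.

Once the Gaussian perimeter $\gamma^+(\partial K)$ is taken into account, we can identify the extremal sets. Consider the Mills ratio, a decreasing bijection from $\R$ onto $(0,\infty)$:
$$R(z)=\frac{1-\Phi(z)}{\phi(z)}=\int_0^\infty e^{-z\sigma-\sigma^2/2}\,d\sigma .$$

\begin{thmx}[Reverse Ehrhard inequality]\label{B}
Let $K\in\K$, $a=\gamma(K)$ and $P=\gamma^+(\partial K)$. Then
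\begin{equation}\label{rev}
G_\gamma(K)\le\frac1P\,R^{-1}\Big(\frac{1-a}P\Big).
\end{equation}
Equality holds if and only if $K$ is a half-space or a strip symmetric about the origin.
\end{thmx}

When $P$ takes the isoperimetric value $\phi(\Phi^{-1}(a))$, the right-hand sides of (\ref{ehr}) and (\ref{rev}) agree. So, for fixed $a$ and uniformly in $n$, a convex set which is almost extremal in the Gaussian isoperimetric inequality is almost extremal in (\ref{ehr}).

In \cite[Section 3.3]{Liv}, isoperimetry is deduced from the validity of the conjecture on a whole interval of measures, and the possibility of a local argument is raised. Theorem \ref{B} supplies one for the comparison with strips.

\begin{cor}\label{cor-iso}
Let $K\in\K$ and let $S$ be a symmetric strip with $\gamma(S)=\gamma(K)$. If $p(K,\gamma)\ge p(S,\gamma)$, then $\gamma^+(\partial K)\ge\gamma^+(\partial S)$.
\end{cor}

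Theorem \ref{A} expresses that the measure of the \emph{complement} of $K$ is infinitesimally log-concave in some direction. The corresponding global statement is also true, and needs no smoothness.

\begin{thmx}[Reverse Brunn--Minkowski inequality]\label{C}
Let $\mu$ be a log-concave probability measure on $\R^n$ with a positive density, let $K\in\K$, and let $b\in(0,1)$. There is $L\in\K$ with $\mu(L)=b$, containing $K$ or contained in $K$, such that for all $\lambda\in[0,1]$,
\begin{equation}\label{global}
1-\mu\big((1-\lambda)K+\lambda L\big)\ge(1-\mu(K))^{1-\lambda}(1-\mu(L))^\lambda .
\end{equation}
If $\mu$ and $K$ are symmetric, then $L$ can be chosen symmetric.
\end{thmx}

\begin{cor}\label{cor-dil}
Let $\mu$ be an even log-concave probability measure on $\R^n$ with a positive density, and let $K\in\K$ be symmetric. Then
\begin{equation}\label{dil}
1-\mu(tK)\le(1-\mu(K))^t,\qquad t\ge1.
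\end{equation}
Consequently, if $X$ has law $\mu$ and $\|\cdot\|$ is any norm, then $\big(\E\|X\|^q/\Gamma(q+1)\big)^{1/q}$ is non-increasing in $q>0$.
\end{cor}

For the density $\frac12e^{-|x|}$ on the line, (\ref{global}) and (\ref{dil}) are equalities for all symmetric intervals. Inequality (\ref{dil}) sharpens Borell's lemma \cite{Bor}. Without evenness of $\mu$, the optimal exponent is $(t+1)/2$, by Lov\'asz and Simonovits \cite{LS}; see also Gu\'edon \cite{Gue}. The exponent $t$ is elementary for even measures on the line, and for $\gamma$ it follows from the S-inequality of Lata\l a and Oleszkiewicz \cite{LO}; see also Tsuji \cite{Tsu}. We are not aware of an earlier proof for general even measures.

All three theorems rest on one idea. A positive perturbation $f$ cuts the complement of $K$ into pieces, along each of which the measure is log-concave. A sum of log-concave functions need not be log-concave, so we choose $f$ to make all the pieces decay at the same rate.

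Our key estimate is an inequality of Heintze--Karcher type \cite{HK}; see \cite{Mor} for weighted and \cite{HLMG} for anisotropic versions. Here the anisotropy is not prescribed: it is found from $K$ by solving an elliptic equation, and it need not be convex. The Euler--Lagrange equation of the concavity power was studied in \cite{AU}. Balanced convex partitions, as in our proof of Theorem \ref{C}, are familiar from localization \cite{PW,LS}. Our cells resemble the power diagrams of \cite{AHA}, except that we adjust the slopes of the affine functions and keep their zero sets fixed.

Section 2 collects preliminaries. In Section 3 we prove the inequalities in Theorems \ref{A} and \ref{B}. Section 4 treats boxes and strips, and deduces Corollaries \ref{cor-gauss} and \ref{cor-iso}. Section 5 characterizes equality in Theorem \ref{B}. In Section 6 we prove Theorem \ref{C} and Corollary \ref{cor-dil}.

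\section{Preliminaries}

\subsection{Convergence and support measures}\label{sec-conv}
For sets in $\K$ we write $K_j\to K$ if $\mu(K_j\triangle K)\to0$. As the density is positive, this is equivalent to Hausdorff convergence of $K_j\cap\rho B_2^n$ to $K\cap\rho B_2^n$ for all large $\rho$. Each compact subset of $\operatorname{int}K$ then lies in $K_j$ for large $j$. Every $K\in\K$ is a limit of smooth sets and also of polytopes, which may be taken symmetric if $K$ is.

We use the support measures $\Theta_0(K,\cdot),\dots,\Theta_{n-1}(K,\cdot)$. These are non-negative measures on pairs $(x,\theta)$, where $\theta$ is an outer unit normal at $x\in\partial K$; see \cite[Section 4.2]{Sch}. They are locally determined, so the following facts pass from convex bodies to $\K$ by truncation.
\begin{itemize}
\item $\Theta_{n-1}$ is the image of the surface measure under $x\mapsto(x,n_x)$, where $n_x$ is the outer unit normal. Its integrals against compactly supported continuous functions are continuous in $K$.
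\item For measurable $g\ge0$ we have Steiner's formula
\begin{equation}\label{steiner}
\int_{\R^n\setminus K}g=\sum_{m=0}^{n-1}\binom{n-1}m\int\!\!\int_0^\infty \sigma^{n-1-m}g(x+\sigma\theta)\,d\sigma\,d\Theta_m(x,\theta).
\end{equation}
\item The support of the $x$-marginal of $\Theta_{n-2}$ is the closure of the set of points of $K$ which are not centers of $(n-1)$-dimensional balls contained in $K$ \cite[Theorem 4.5.1]{Sch}.
\end{itemize}
Let $\gamma_{\partial K}$ be the surface measure weighted by the Gaussian density; its mass is $\gamma^+(\partial K)$. The area of $\partial K\cap\rho B_2^n$ is at most that of $\rho\sfe$, so these measures are uniformly tight. Hence, if $K_j\to K$ and $g$ is bounded and continuous,
\begin{equation}\label{weak}
\int g(x,n_x)\,d\gamma_{\partial K_j}\to\int g(x,n_x)\,d\gamma_{\partial K}.
\end{equation}

\subsection{The Mills ratio}
\begin{lemma}\label{mills}
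For $z>0$ we have $\frac{z^2}{1+z^2}<zR(z)<1$. The function $\psi(y)=R(1/y)$ is strictly concave on $(0,\infty)$.
\end{lemma}
\begin{proof}
The integral formula gives $(-1)^kR^{(k)}>0$. The first claim follows from $R'=zR-1$ and $R''=(1+z^2)R-z$. With $z=1/y$ we have $\psi''(y)=z^3(zR)''(z)=z^3R'''(z)<0$.
\end{proof}

\subsection{The second variation}\label{sec-var}
Extend functions on $\sfe$ to be $1$-homogeneous. Write $Df(\theta)$ for the gradient and $D^2f(\theta)$ for the Hessian, viewed as an operator on $\theta^\perp$. Note that $\langle Df(\theta),\theta\rangle=f(\theta)$.

Let $K$ be smooth and $h=h_K$. Then $D^2h>0$, and $x=Dh(\theta)$ is the boundary point with normal $\theta$. The weighted surface area measure of $K$ is
$$dS=e^{-V(Dh)}\det(D^2h)\,d\theta,$$
and $M_f'(0)=\int f\,dS$. Differentiating the density of $S$ in the direction $g$, we find that the mixed second variation of $\mu$ in the directions $f,g$ equals $-\int f\LL g\,dS$, where
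$$\LL g=\langle\nabla V(Dh),Dg\rangle-\operatorname{tr}\big((D^2h)^{-1}D^2g\big).$$
Hence the elliptic operator $\LL$ is symmetric in $L^2(S)$, and
\begin{equation}\label{rayleigh}
G_\mu(K)=\inf_{\int f dS\neq0}\frac{\int f\LL f\,dS}{\left(\int f\,dS\right)^2}.
\end{equation}
If $K$ and $\mu$ are symmetric, then $\LL$ preserves parity. For odd $f$ we have $M_f'(0)=0$, so $\int f\LL f\,dS\ge0$ by log-concavity. In this case the infimum may therefore be restricted to even $f$.

\section{The upper bounds}

In this section $a=\mu(K)$.

\subsection{The key estimate}
Let $K$ be smooth and let $f\in C^\infty(\sfe)$ be positive. At each $\theta$ put $w=Df/f$, and let $\kappa_1,\dots,\kappa_{n-1}$ be the eigenvalues of $f^{-1}(D^2h)^{-1}D^2f$. They are real because $D^2h>0$. Set
\begin{equation}\label{zeta}
\zeta=\frac{\LL f}f=\langle\nabla V(x),w\rangle-\sum_i\kappa_i,
\end{equation}
$$J=\int_0^\infty e^{V(x)-V(x+\sigma w)}\prod_i(1+\sigma\kappa_i)_+\,d\sigma.$$

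\begin{proposition}\label{key}
We have $1-a\le\int J\,dS$, and $J\le1/\zeta$ wherever $\zeta>0$. If $\mu=\gamma$, then
\begin{equation}\label{JG}
J=\int_0^\infty e^{-\zeta\sigma-\sigma^2/2}E(\sigma)\,d\sigma\le R(\zeta),
\end{equation}
where
$$E(\sigma)=e^{-\sigma^2|w-\theta|^2/2}\prod_i(1+\sigma\kappa_i)_+e^{-\sigma\kappa_i}\le1 .$$
\end{proposition}
\begin{proof}
Let $y\notin K$. The number
$$s=\max_{\theta\in\sfe}\frac{\langle y,\theta\rangle-h(\theta)}{f(\theta)}$$
is positive. The $1$-homogeneous function $h+sf-\langle y,\cdot\rangle$ is non-negative and vanishes at a maximizing $\theta$. There its gradient is zero and its Hessian is non-negative. Consequently, the map $T(\theta,s)=Dh(\theta)+sDf(\theta)$ sends
$$\Omega=\{(\theta,s):\ s>0,\ D^2h(\theta)+sD^2f(\theta)\ge0\}$$
onto a set containing $\R^n\setminus K$.

The differential of $T$ in $\theta$ is $D^2h+sD^2f$, with values in $\theta^\perp$, and $\langle\partial_sT,\theta\rangle=f$. So the Jacobian on $\Omega$ is $f\det(D^2h+sD^2f)$. By the area formula,
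$$1-a\le\int_\Omega e^{-V(x+sDf)}f\det(D^2h+sD^2f)\,ds\,d\theta=\int J\,dS,$$
where we substituted $\sigma=sf$.

We have $(1+t)_+\le e^t$, and convexity gives $V(x+\sigma w)\ge V(x)+\sigma\langle\nabla V(x),w\rangle$. Thus the integrand of $J$ is at most $e^{-\zeta\sigma}$. In the Gaussian case $V(x+\sigma w)-V(x)=\sigma\langle x,w\rangle+\sigma^2|w|^2/2$, and $|w|^2=1+|w-\theta|^2$ because $\langle w,\theta\rangle=1$. This gives (\ref{JG}).
\end{proof}

\subsection{The choice of the perturbation}
\begin{lemma}\label{choice}
For smooth $K$ there is a positive $f\in C^\infty(\sfe)$ such that either
\begin{enumerate}
\item[(i)] $\LL f=\lambda_1f$ with a constant $\lambda_1\le0$, or
\item[(ii)] $\LL f=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The operator $\LL$ is symmetric and elliptic of second order, with smooth coefficients, on a compact connected manifold. So its lowest eigenvalue $\lambda_1$ has a smooth positive eigenfunction $f_1$. If $\lambda_1\le0$, take $f=f_1$.

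Otherwise $\LL$ is invertible, and $\LL f=1$ has a smooth solution. Let $c=\min(f/f_1)$, attained at $\theta_0$. The function $f-cf_1\ge0$ vanishes at $\theta_0$, so
$$0\ge\LL(f-cf_1)(\theta_0)=1-c\lambda_1f_1(\theta_0).$$
Hence $c>0$.
\end{proof}

\subsection{Proof of the inequalities in Theorems \ref{A} and \ref{B}}
By the definition of $G_\mu$ and by (\ref{weak}), we may assume that $K$ is smooth. Take $f$ from Lemma \ref{choice} and use it in (\ref{rayleigh}).

We begin with Theorem \ref{A}. In case (i), $G_\mu(K)\le0$. In case (ii), $\zeta=1/f$, so Proposition \ref{key} gives $1-a\le\int f\,dS$, and
$$G_\mu(K)\le\frac1{\int f\,dS}\le\frac1{1-a}.$$
In both cases $p(K,\mu)\le1+\frac a{1-a}=\frac1{1-a}$.

Now let $\mu=\gamma$, and write $\E$ for the average with respect to the probability measure $S/P$. In case (i) put $\zeta^*=\lambda_1$, so that $\zeta\equiv\zeta^*$. Since $\lambda_1\le0$,
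$$PG_\gamma(K)\le\lambda_1\frac{\E f^2}{(\E f)^2}\le\zeta^*.$$
In case (ii) put $\zeta^*=1/\E f$. Again $PG_\gamma(K)\le\zeta^*$, and by Lemma \ref{mills},
$$\E R(\zeta)=\E\psi(f)\le\psi(\E f)=R(\zeta^*).$$
So in both cases Proposition \ref{key} yields
\begin{equation}\label{chain}
\frac{1-a}P\le\E J\le\E R(\zeta)\le R(\zeta^*)\le R\big(PG_\gamma(K)\big).
\end{equation}
As $R$ is decreasing, this proves (\ref{rev}). \qed

\section{The concavity powers of boxes}

\subsection{A lower bound via the $L^2$ method}
We use the following estimate of Kolesnikov and Milman \cite{KM1}; see also \cite[Section 3.6]{Liv}. Write $\Delta_\mu=\Delta-\langle\nabla V,\nabla\rangle$. If $K$ is smooth and $u\in C^\infty(K)$ has normal derivative $f(n_x)$ on $\partial K$, then
\begin{equation}\label{KM}
-M_f''(0)\ge\int_K\Big(\|\nabla^2u\|_{HS}^2+\langle\nabla^2V\nabla u,\nabla u\rangle-(\Delta_\mu u)^2\Big)d\mu .
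\end{equation}

\begin{proposition}\label{box}
Let $\mu=\mu_1\otimes\dots\otimes\mu_n$, where $d\mu_i=e^{-V_i}dx$ are probability measures with $V_i$ smooth, even and convex. Put
$$\pi_i(t)=1+\tfrac12\mu_i([-t,t])\,V_i'(t)\,e^{V_i(t)},\qquad\pi_i(\infty)=\infty.$$
Let $C=\prod_i[-t_i,t_i]$, with $t_i\in(0,\infty]$ not all infinite. Then for any smooth $K_j\to C$,
$$\liminf_j p(K_j,\mu)\ge\Big(\sum_i\frac1{\pi_i(t_i)}\Big)^{-1}.$$
\end{proposition}
\begin{proof}
For $v\in C^1[-t,t]$ let
$$I=\int_{-t}^t(v'-V_i'v)\,d\mu_i=e^{-V_i(t)}\big(v(t)-v(-t)\big).$$
Integration by parts, followed by the Cauchy--Schwarz inequality in each term, gives
\begin{align}
\int_{-t}^t(v'^2+V_i''v^2)\,d\mu_i&=\int_{-t}^t(v'-V_i'v)^2d\mu_i+V_i'(t)e^{-V_i(t)}\big(v(t)^2+v(-t)^2\big)\nonumber\\
&\ge\frac{\pi_i(t)\,I^2}{\mu_i([-t,t])}.\label{1d}
\end{align}

Let $K$ be a smooth set of measure $a$ containing a bounded box $Q=\prod_i[-s_i,s_i]$. Given a smooth $f$ with $\int f\,dS=1$, solve the Neumann problem $\Delta_\mu u=1/a$ in $K$ with normal derivative $f(n_x)$. The numbers $I_i=\int_Q(u_{ii}-V_i'u_i)\,d\mu$ add up to $\mu(Q)/a$. Apply (\ref{KM}), then (\ref{1d}) to $v=u_i$ on lines parallel to the $i$-th axis, and then the Cauchy--Schwarz inequality. We get
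\begin{align*}
\frac1a-M_f''(0)&\ge\sum_i\int_Q(u_{ii}^2+V_i''u_i^2)\,d\mu\\
&\ge\sum_i\frac{\pi_i(s_i)I_i^2}{\mu(Q)}\ge\frac{\mu(Q)}{a^2}\Big(\sum_i\frac1{\pi_i(s_i)}\Big)^{-1}.
\end{align*}
Therefore $p(K,\mu)\ge\frac{\mu(Q)}a\big(\sum_i1/\pi_i(s_i)\big)^{-1}$. If $s_i<t_i$ for all $i$, this applies to $K_j$ for large $j$. Let $j\to\infty$ and then $s_i\uparrow t_i$, noting that $\pi_i(s)\to\infty$ as $s\to\infty$.
\end{proof}

\subsection{Sharpness of Theorems \ref{A} and \ref{B}}\label{sec-sharp}
Let $V_1$ be an even mollification of $|x|$ plus a normalizing constant, and let the other factors be Gaussian. Let $S=\{|x_1|\le t\}$ have measure $a$. If the mollifier has small enough support, then $V_1'=1$ on $[t,\infty)$, so $1-a=2e^{-V_1(t)}$. Proposition \ref{box} gives $p(S,\mu)\ge\pi_1(t)=1/(1-a)$. This completes the proof of Theorem \ref{A}.

For $\mu=\gamma$, the strip $S=\{|x_1|\le t\}$ has $P=2\phi(t)$ and $(1-a)/P=R(t)$. Proposition \ref{box} gives $G_\gamma(S)\ge t/(2\phi(t))$, so (\ref{rev}) is an equality. The half-space $\{x_1\le u\}$ has $P=\phi(u)$ and $(1-a)/P=R(u)$, so for it equality follows from (\ref{ehr}).

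\subsection{Proof of Corollary \ref{cor-gauss}}
The upper bounds are Theorem \ref{A}, and strips show that $\overline p(a)\ge1$. Let $C_n=[-t_n,t_n]^n$ have measure $a$. By Proposition \ref{box},
$$p(C_n,\gamma)\ge\frac1n\Big(1+\frac{a^{1/n}\,t_nR(t_n)}{1-a^{1/n}}\Big)\longrightarrow\frac1{\log(1/a)},$$
since $t_n\to\infty$ and $t_nR(t_n)\to1$. Finally, let $u=\Phi^{-1}(a)\ge0$. By (\ref{ehr}) and Lemma \ref{mills},
$$(1-a)\,p(K,\gamma)\ge1-a+a\,uR(u)\ge1-\frac a{1+u^2}.\qquad\square$$

\subsection{Proof of Corollary \ref{cor-iso}}
Inequality (\ref{rev}) can be rewritten as
$$1-a\le\int_0^\infty\exp\Big(-G_\gamma(K)s-\frac{s^2}{2P^2}\Big)ds,$$
with equality for $S$. The right-hand side decreases in $G_\gamma(K)$ and strictly increases in $P$. \qed

\begin{remark}\label{rem-dil}
Dilations cannot replace the perturbation of Lemma \ref{choice}. Let $K=[-1,1]\times[-\rho,\rho]^m$, with $m=\lceil1/(\rho\phi(\rho))\rceil$, and put $\omega=\log(2\Phi-1)$. Then $W(t)=\log\gamma(tK)=\omega(t)+m\,\omega(t\rho)$. As $\rho\to\infty$,
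$$W(1)\to\omega(1),\qquad W'(1)\to\omega'(1)+2,\qquad W''(1)\sim-2\rho^2.$$
The concavity exponent along dilates, $-W''(1)/W'(1)^2$, thus tends to infinity, while $\gamma(K)$ stays away from $1$.
\end{remark}

\section{Proof of the equality cases in Theorem \ref{B}}

Half-spaces and symmetric strips were treated in Section \ref{sec-sharp}. Conversely, suppose that $K\in\K$ satisfies $PG_\gamma(K)=z$, where $R(z)=(1-a)/P$. Choose smooth $K_j\to K$ with $G_\gamma(K_j)\to G_\gamma(K)$, and attach the index $j$ to the objects of Section 3. Passing to a subsequence, we may assume that the same case of Lemma \ref{choice} occurs for all $j$.

By (\ref{weak}), $P_j\to P$. Hence all five terms of (\ref{chain}) tend to $R(z)$, and in particular $\zeta_j^*\to z$. Convergence in probability below refers to the measures $S_j/P_j$.

\medskip
\noindent\textbf{Step 1: $\zeta_j\to z$ in probability.} In case (i), $\zeta_j\equiv\zeta_j^*$. In case (ii), $\zeta_j>0$ and $z\ge0$. If $z=0$, the non-negative function $R(0)-R(\zeta_j)$ has mean tending to zero, which gives the claim. If $z>0$, then $y_j=\E f_j\to1/z$, and the non-negative function
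$$\psi(y_j)+\psi'(y_j)(f_j-y_j)-\psi(f_j)$$
has mean $R(\zeta_j^*)-\E R(\zeta_j)\to0$. Since $\psi$ is strictly concave, $f_j=1/\zeta_j\to1/z$ in probability.

\medskip
\noindent\textbf{Step 2: $\langle x,n_x\rangle=z$ almost everywhere on $\partial K$.} Put $\eta=|w-\theta|+\sum_i|\kappa_i|$. The function $(1+t)_+e^{-t}$ is bounded away from $1$ outside each neighborhood of $0$. So if $\eta\ge\varepsilon$, then $E(\sigma)\le1-c(\varepsilon,n)$ for all $\sigma\in[1,2]$, with $c(\varepsilon,n)>0$. If also $|\zeta-z|\le1$, then (\ref{JG}) gives
$$R(\zeta)-J\ge c'(\varepsilon,n,z)>0.$$
Since $\E(R(\zeta_j)-J_j)\to0$, Step 1 shows that $\eta_j\to0$ in probability. By (\ref{zeta}),
$$|\langle x,\theta\rangle-\zeta_j|\le(1+|x|)\,\eta_j .$$
The measures $\gamma_{\partial K_j}$ are uniformly tight, so $\langle x,\theta\rangle\to z$ in probability. The claim follows from (\ref{weak}) with $g(x,\theta)=\min(1,|\langle x,\theta\rangle-z|)$.

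\medskip
\noindent\textbf{Step 3: the boundary is flat.} Apply (\ref{steiner}) to the Gaussian density. The left-hand side is $1-a$. By Step 2, the term with $m=n-1$ already equals
$$\int R(\langle x,n_x\rangle)\,d\gamma_{\partial K}=PR(z)=1-a.$$
All other terms must vanish, so $\Theta_{n-2}(K,\cdot)=0$. By Section \ref{sec-conv}, every $x\in\partial K$ is the center of an $(n-1)$-dimensional ball contained in $K$. This ball lies in every supporting hyperplane at $x$. Thus, for a supporting hyperplane $H$, the non-empty set $K\cap H$ is both open and closed in $H$, and so $H\subset K$.

It follows that $K$ is a half-space or a strip. In the second case Step 2 shows that both boundary hyperplanes are at signed distance $z$ from the origin, so the strip is symmetric. \qed

\section{The reverse Brunn--Minkowski inequality}

\subsection{Proof of Theorem \ref{C} for polytopes}
Let $a=\mu(K)$. If $b=a$, take $L=K$. Otherwise put
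$$r=\frac{1-b}{1-a},\qquad\epsilon=\operatorname{sign}(b-a).$$
Write $K=\{d_1\le0,\dots,d_m\le0\}$, where $d_i(x)=\langle x,\theta_i\rangle-h_K(\theta_i)$ and the $\theta_i$ are the unit normals of the facets. For $f\in(0,\infty)^m$ consider the convex cells and their tails
$$C_i(f)=\Big\{x:\ \frac{d_i(x)}{f_i}=\max_k\frac{d_k(x)}{f_k}\Big\},\qquad T_i(f,\sigma)=\mu\big(C_i(f)\cap\{d_i>\sigma\}\big).$$
For $i\ne k$ the affine function $d_i/f_i-d_k/f_k$ is not constant. Hence the cells partition $\R^n$ up to null sets, and $T_i$ is continuous in $(f,\sigma)$. Since $\mu$ is log-concave and $C_i(f)$ is convex, $T_i(f,\cdot)$ is log-concave on $\R$. The sets $L_\lambda=\{d_i\le\epsilon\lambda f_i\text{ for all }i\}$ satisfy $L_0=K$ and
\begin{equation}\label{sum}
1-\mu(L_\lambda)=\sum_iT_i(f,\epsilon\lambda f_i).
\end{equation}

\begin{lemma}\label{balance}
There is $f\in(0,\infty)^m$ with $T_i(f,\epsilon f_i)=r\,T_i(f,0)$ for all $i$. If $K$ and $\mu$ are symmetric, $f$ can be chosen to take equal values on opposite facets.
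\end{lemma}
\begin{proof}
We look for a zero of the continuous map $e=(e_1,\dots,e_m)$, where
\begin{align*}
e_i(f)&=\epsilon\big(rT_i(f,0)-T_i(f,\epsilon f_i)\big)\\
&=|T_i(f,0)-T_i(f,\epsilon f_i)|-|1-r|\,T_i(f,0).
\end{align*}
The open set $\{d_i>0,\ d_k<0\text{ for }k\ne i\}$ is non-empty, because $\theta_i$ is the normal of a facet. It is contained in $C_i(f)$ for every $f$. So there is $\delta>0$ with $T_i(f,0)\ge\delta$ for all $i$ and $f$. Choose $\alpha>0$ and $\beta>\max(\alpha,\operatorname{diam}K)$ such that for all $i$,
$$\mu(|d_i|\le\alpha)<|1-r|\delta,\qquad\mu(d_i>\beta)<r\delta .$$

Let $\Pi$ be the nearest point projection onto $[\alpha,\beta]^m$. By Brouwer's theorem, $f\mapsto\Pi(f-e(f))$ has a fixed point $f$ in this cube. In the symmetric case we apply the theorem on the invariant convex subset of vectors with equal values on opposite facets. At the fixed point, $e_i\ge0$ if $f_i=\alpha$, $e_i=0$ if $\alpha<f_i<\beta$, and $e_i\le0$ if $f_i=\beta$.

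By the choice of $\alpha$, the equality $f_i=\alpha$ would force $e_i<0$. So it does not occur, and $e_k\le0$ for all $k$. Suppose that $f_i=\beta$ for some $i$. If $\epsilon=1$, then $e_i\ge r\delta-\mu(d_i>\beta)>0$, a contradiction. If $\epsilon=-1$, then $L_1$ is empty because $\beta>\operatorname{diam}K$, and (\ref{sum}) gives
$$\sum_ke_k=1-r(1-a)=b>0,$$
again a contradiction. Therefore $e(f)=0$.
\end{proof}

Take this $f$ and put $L=L_1$. Then $\mu(L)=b$ by (\ref{sum}), the sets $K$ and $L$ are nested, and $L$ is symmetric in the symmetric case. We have $(1-\lambda)K+\lambda L\subset L_\lambda$. By (\ref{sum}) and the log-concavity of the tails,
\begin{align*}
1-\mu\big((1-\lambda)K+\lambda L\big)&\ge\sum_iT_i(f,0)^{1-\lambda}\,T_i(f,\epsilon f_i)^\lambda\\
&=r^\lambda\sum_iT_i(f,0)=(1-a)^{1-\lambda}(1-b)^\lambda .\qquad\square
\end{align*}

\subsection{Proof of Theorem \ref{C} in general}
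Again we may assume $b\ne\mu(K)$. Take polytopes $K_j\to K$, symmetric if $K$ is, and let $L_j$ be the corresponding sets of measure $b$. For large $\rho$ we have $\mu(L_j\cap\rho B_2^n)\ge b/2$ for all $j$. By Blaschke's selection theorem and a diagonal argument, a subsequence of $L_j$ converges to some $L\in\K$ with $\mu(L)=b$. Inclusion and symmetry pass to the limit.

Every point of $(1-\lambda)\operatorname{int}K+\lambda\operatorname{int}L$ belongs to $(1-\lambda)K_j+\lambda L_j$ for large $j$. Such points fill the convex set $(1-\lambda)K+\lambda L$ up to a null set. By Fatou's lemma,
$$\mu\big((1-\lambda)K+\lambda L\big)\le\liminf_j\mu\big((1-\lambda)K_j+\lambda L_j\big),$$
and (\ref{global}) follows. \qed

\subsection{Proof of Corollary \ref{cor-dil}}
Apply Theorem \ref{C} to $tK$, with $1-\lambda=1/t$. The set $L$ is symmetric and convex, so it contains the origin, and $K\subset(1-\lambda)tK+\lambda L$. Hence
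$$1-\mu(K)\ge(1-\mu(tK))^{1/t}(1-b)^{\lambda}.$$
Letting $b\to0$ gives (\ref{dil}).

Applied to the balls of a norm, (\ref{dil}) says that $-s^{-1}\log\mathbb P(\|X\|>s)$ is non-decreasing. Fix $0<q_1<q_2$, define $c$ by $\E\|X\|^{q_1}=c^{q_1}\Gamma(q_1+1)$, and put
$$g(s)=\mathbb P(\|X\|>s)-e^{-s/c}.$$
Then $\int_0^\infty s^{q_1-1}g(s)\,ds=0$. So there is $s_0\in(0,\infty)$ with $g\ge0$ on $(0,s_0)$ and $g\le0$ on $(s_0,\infty)$. Therefore
$$\int_0^\infty s^{q_2-1}g(s)\,ds=\int_0^\infty\big(s^{q_2-q_1}-s_0^{q_2-q_1}\big)s^{q_1-1}g(s)\,ds\le0,$$
that is, $\E\|X\|^{q_2}\le c^{q_2}\Gamma(q_2+1)$. \qed

\medskip
The exact Gaussian supremum in Question \ref{q1} remains open.

\begin{question}
Is $\overline p(a)=1/\log(1/a)$ for all $a$ close to $1$? In other words, are high-dimensional cubes asymptotically extremal in this range?
\end{question}

\end{document}
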